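# Analogies and theories: Exact noise thresholds for the survival of rule-based reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gayer and Gilboa (2014) showed that analogies whose weight decays polynomially come to outweigh theories when the data are uniformly random. We determine how much randomness this conclusion requires, assuming a rich set of theories such as the computable ones. For an arbitrary exogenous process, we give a necessary and sufficient condition for analogies to prevail under every prior. We then let predictions fulfill themselves except with probability $q_t$, where $q_t\,t\log t$ is eventually monotone and analogies have weight of order $t^{-a}$. Two explicit series separate three regimes. Theories prevail under some prior exactly when the first series converges, and this can happen even though every theory is refuted. Analogies prevail under every prior exactly when the second converges, which requires noise only slightly above $1/(t\log t)$. When both diverge, a generic prior switches between the two modes forever.

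*JEL classification:* D8, C7

*Keywords:* Case-based reasoning; Rule-based reasoning; Social norms; Vanishing noise; Dickman distribution

## 1. Introduction

Think of a society whose members conform to the behavior they expect of one another. Their expectations usually come true, but occasionally a shock produces an outcome they did not predict. Each surprise discredits some of the general rules they had entertained, while leaving them free to reason from precedent. How rare must surprises be for people to keep relying on rules? How frequent must they be for precedent to take over, whatever people believed at the outset?

Gayer and Gilboa (2014, henceforth GG) studied the two extreme cases. Their Proposition 3 says that, if the data are uniformly random and the weight of analogies decays at most polynomially, the relative weight of theories vanishes almost surely. Without shocks, by contrast, they give conditions under which analogies cannot stay dominant. They treat the intermediate cases informally in their Section 5.3, arguing that constant noise favors analogies and suggesting that vanishing noise may allow theories to survive.

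We strengthen their Proposition 3 in two steps. The first replaces the uniform measure by an arbitrary process, and polynomial decay by a necessary and sufficient condition. The second, which is our main result, locates the noise thresholds when the process depends on the agents' predictions.

Suppose that the set of theories is rich and that analogies have weight of order $t^{-a}$. Let surprises have probability $q_t$, with $q_t\,t\log t$ eventually monotone. We give one series test for the possibility that theories prevail and another for the certainty that analogies do. For example, write $\log_j$ for the $j$-fold logarithm. If

$$q_t=\frac{\theta\,\log_3 t}{t\,\log t\,\log_4 t},$$

then analogies prevail under every prior if and only if $\theta>1$. If

$$q_t=\frac{1}{t\,\log t\,(\log_2 t)^{\theta}},$$

then theories prevail under some prior if and only if $\theta>1/(\lfloor a\rfloor+1)$. Theories can therefore stay dominant through infinitely many surprises. A single prior, chosen without knowledge of the noise, attains both thresholds.

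The framework is due to Gilboa, Samuelson and Schmeidler (2013). They give conditions on the prior under which Bayesian reasoning loses weight, as well as examples of movement between modes of reasoning. We ask instead which processes force a conclusion for all priors. Vanishing mutation rates have been studied in evolutionary games by Robles (1998), where the question is which equilibrium is played rather than how players reason.

Several of our tools are classical. The upper bounds use likelihood-ratio supermartingales, as in Ville (1939), and the lower bounds use mixtures of theories in the spirit of Solomonoff (1964). From GG we borrow two ideas: a probabilistic forecast can be split into deterministic theories, and a theory can imitate the agent's own reasoning. Our problem reduces to a weighted sum of Bernoulli variables, whose convergence in law to a generalized Dickman distribution is known (Pinsky, 2018; see also Arratia, Barbour and Tavaré, 2003). Erdős (1966) studied the extremes of an arithmetic analogue, where the ratio $\log_3/\log_4$ also appears. We need almost sure tests for crossing a fixed level when the rate varies over time, and we prove them here.

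Section 2 sets up the model. Section 3 treats exogenous processes, and Section 4 contains the main result. Section 5 discusses variants. All proofs are in the Appendix.

## 2. Framework

### 2.1. Theories and analogies

In period $t=0,1,\dots$ the agent sees a characteristic $x_t\in X$ and then an outcome $y_t\in Y$. Both sets are finite, and $k=|Y|\ge2$. A history is a sequence $h_t=(x_0,y_0,\dots,x_{t-1},y_{t-1},x_t)$, and $H$ is the set of histories. A *process* is a probability measure $P$ on $(X\times Y)^{\mathbb N}$.

A theory is a function $f:H\to Y$. It is *unrefuted* at $h_t$ if $f(h_s)=y_s$ for all $s<t$. The agent has a countable set $\mathcal R$ of theories and a *prior*, that is, a strictly positive summable function $\phi$ on $\mathcal R$. Put

$$R(h_t,y)=\phi\{f: f\text{ is unrefuted at }h_t,\ f(h_t)=y\}.$$

An analogy asserts that $y_t=y_i$ if $x_i=x$ and $x_t=z$, where $i<t$. It has weight $w_{i,t,x,z}>0$. These weights are summable and are held fixed throughout. Put

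$$C(h_t,y)=\sum_{i<t:\ y_i=y}w_{i,t,x_i,x_t}.$$

The total weights of the two modes of reasoning are

$$R_t=\sum_y R(h_t,y),\qquad C_t=\sum_y C(h_t,y).$$

GG denote them by $\phi(\mathcal R(h_t))$ and $\phi(\mathcal{CB}(h_t))$. Summability implies that $C_t\to0$. The *prediction* $\hat y_t$ maximizes $R(h_t,y)+C(h_t,y)$, with ties broken by a fixed order. We do not normalize the weights, since a common factor affects neither predictions nor ratios.

We say that *theories prevail* if $R_t/C_t\to\infty$, and that *analogies prevail* if $R_t/C_t\to0$. Reasoning *oscillates* if this ratio has lower limit $0$ and upper limit $\infty$.

### 2.2. Richness

Call $\mathcal R$ *rich* if, for every function $g:H\to Y$ and every $T$, some $f\in\mathcal R$ is unrefuted at exactly the same histories $h_t$, $t\le T$, as $g$. When $|X|=1$, this is GG's requirement that every history fit some theory. In general it is stronger, but the computable theories satisfy it. We use richness only to construct priors.

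We give the set of priors the $\ell^1$ topology. It is a $G_\delta$ subset of a complete metric space, and hence a Baire space. A property is *generic* if it holds on a countable intersection of dense open sets.

## 3. Exogenous process

Fix a process $P$, and let

$$L_t=\prod_{s<t}P(y_s\mid h_s)$$

be the likelihood of the realized outcomes. Define two events, neither of which involves the prior:

$$E_R=\{L_t/C_t\to\infty\},\qquad E_C=\Big\{\sup_{t\ge1}L_t/C_t<\infty\Big\}.$$

**Proposition 1.**

*(i) For every prior, almost surely, analogies prevail on $E_C$, and $\liminf R_t/C_t=0$ outside $E_R$.*

*(ii) If $\mathcal R$ is rich, there is a dense set of priors for each of which, almost surely, theories prevail on $E_R$, and $\limsup R_t/C_t=\infty$ outside $E_C$.*

**Corollary 1.** *If $\mathcal R$ is rich, analogies prevail almost surely under every prior if and only if $P(E_C)=1$.*

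Under the uniform measure, $L_t=k^{-t}$. The conclusion of GG's Proposition 3 therefore holds as soon as $C_t\ge ck^{-t}$ for some $c>0$, so polynomial decay is not essential to it. If $C_t$ is of order $\beta^{-t}$ and $\mathcal R$ is rich, the conclusion holds for every prior exactly when $\beta\le k$.

## 4. Endogenous process with noise

### 4.1. Two series

Fix $a>1$ and let $m=\lfloor a\rfloor$. We use the following bounds, where $c,c'>0$:

$$C_t\ge c\,t^{-a}\quad\text{at every history with }t\ge1,\tag{1}$$

$$C_t\le c'\,t^{-a}\quad\text{at every history with }t\ge1.\tag{2}$$

Inequality (1) is GG's polynomial assumption in the form in which their proof uses it.

A *noise sequence* is a sequence $q_t\in[0,1-1/k]$. It is *regular* if

$$\kappa_t=q_t\,t\log t$$

is eventually monotone. With $\gamma$ denoting Euler's constant, set

$$F(K)=\frac{(1+K)\,(ae^{-\gamma})^{K}}{\Gamma(1+K)},\qquad \Sigma_1=\sum_{t\ge3}\frac{\kappa_t^{\,m+1}}{t\log t},\qquad \Sigma_2=\sum_{t\ge3}\frac{F(\kappa_t)}{t\log t}.$$

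The function $F$ is positive and continuous on $[0,\infty)$ and is eventually decreasing. As $K\to\infty$, we have $\log F(K)=-K\log K+O(K)$. For regular noise, convergence of $\Sigma_1$ forces $\kappa_t\to0$, and convergence of $\Sigma_2$ forces $\kappa_t\to\infty$.

Our main result is the following.

**Proposition 2.** *Let $q$ be a regular noise sequence.*

*(i) Assume (1). Take any prior and any process with $P(y_t=y\mid h_t)\ge q_t/(k-1)$ for all $t$ and $y$. Almost surely:*

- *if $\Sigma_1=\infty$, then $\liminf R_t/C_t=0$;*
- *if $\Sigma_2<\infty$, then analogies prevail.*

*(ii) Assume (2), and let $\mathcal R$ be rich. There is a dense set $\mathcal D$ of priors, which does not depend on $q$, with the following property. Take any $\phi\in\mathcal D$ and any process with $P(y_t\ne\hat y_t\mid h_t)\le q_t$ for all $t$. Almost surely:*

- *if $\Sigma_1<\infty$, then theories prevail, and $\hat y_t$ is eventually the unique maximizer of $R(h_t,\cdot)$;*
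- *if $\Sigma_2=\infty$, then $\limsup R_t/C_t=\infty$.*

### 4.2. Three regimes

In the *hybrid process* of GG's Section 5.3, the agents share their weights. Given $h_t$, the outcome equals $\hat y_t$ with probability $1-q_t$, and each other outcome has probability $q_t/(k-1)$. We call the event $y_t\neq\hat y_t$ a *surprise*. The characteristics follow an arbitrary fixed conditional law given the past. This process depends on the prior, and it meets the conditions on $P$ in both parts of Proposition 2.

**Corollary 2.** *Consider the hybrid process with regular noise. Assume (1) and (2), and let $\mathcal R$ be rich.*

*(a) Theories prevail almost surely under some prior if and only if $\Sigma_1<\infty$. In that case they do so under every prior in $\mathcal D$.*

*(b) Analogies prevail almost surely under every prior if and only if $\Sigma_2<\infty$.*

*(c) If both series diverge, reasoning oscillates almost surely under a generic prior, and under every prior in $\mathcal D$.*

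Constant positive noise gives $\Sigma_2<\infty$. This covers uniformly random data, where $q_t=1-1/k$, as well as the constant-noise case that GG argue informally.

To obtain the examples of the Introduction, substitute $v=\log_2t$. If $\kappa_t=v^{-\theta}$, then $\Sigma_1$ behaves like $\int^\infty v^{-\theta(m+1)}dv$. If $\kappa_t=\theta\log v/\log_2v$ with $\theta>0$, then

$$\log F(\kappa_t)=-\theta\log v\left(1-\frac{\log_3v+O(1)}{\log_2v}\right),$$

so $\Sigma_2$ converges exactly when $\theta>1$.

### 4.3. Discussion

Near the thresholds, a surprise at date $s$ divides the weight of theories by about $s$ under the most favorable priors. Meanwhile, analogies have lost a factor of $t^a$ by date $t$. Theories can thus be ahead roughly when *the product of the dates of past surprises is smaller than $t^a$*.

On the clock $\log_2t$, surprises arrive at rate $\kappa_t$. When this rate is small, theories fall behind only after a cluster of about $m+1$ surprises, and $\Sigma_1$ counts such clusters. When it is large, theories recover only after an exceptionally quiet stretch, and $\Sigma_2$ counts such stretches.

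One might expect theories to prevail only if surprises eventually stop. However, take $\kappa_t=(\log_2t)^{-\theta}$ with $1/(m+1)<\theta\le1$. Then $\sum q_t=\infty$. Each theory errs at date $t$ with conditional probability at least $q_t$, so every theory is almost surely refuted. Yet $\Sigma_1<\infty$, and theories prevail under the priors in $\mathcal D$. From some date on, the theories that survive each surprise already outweigh the analogies.

## 5. Variants

### 5.1. How often theories lead

When $\kappa_t$ has a positive finite limit, both series diverge, and we can compute how likely theories are to be ahead. The generalized Dickman distribution with parameter $\kappa$ is the law of the sum of the points of a Poisson process on $(0,1]$ with intensity $\kappa\,du/u$. Let $G_\kappa$ be its distribution function.

**Proposition 3.** *Consider the hybrid process with $\kappa_t\to\kappa\in(0,\infty)$. Assume (1) and (2), and let $\mathcal R$ be rich. Then $\limsup_tP(R_t>C_t)\le G_\kappa(a)$ for every prior, and $P(R_t>C_t)\to G_\kappa(a)$ for every prior in $\mathcal D$.*

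For $\kappa=1$ and $a=2$, this limit is $e^{-\gamma}(3-2\log2)\approx0.906$.

### 5.2. Heterogeneous agents and irregular noise

Proposition 2(i) does not specify how outcomes are produced. It therefore applies to each agent satisfying (1) in a population with different priors and similarity judgments, however their predictions are aggregated before the noise is added.

Both parts of the proposition also require only one-sided bounds. The actual noise may be irregular or history-dependent, provided it lies on the appropriate side of a regular sequence.

### 5.3. Main messages

When their weight decays polynomially, analogies need very little randomness to displace theories: an expected number of surprises of order $\log_2t\,\log_3t$ by date $t$, suitably spread over time, is enough for every prior. With less noise, reasoning need not settle on either mode. With still less, suitable priors sustain rule-based reasoning forever, even when no particular rule survives.

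## Appendix A. Proofs

### A.1. Constructing priors

Assume in this subsection that $\mathcal R$ is rich. A *forecast* $p$ assigns a distribution $p(\cdot\mid h)$ on $Y$ to each history. Write $L^p(h_t)=\prod_{s<t}p(y_s\mid h_s)$.

**Lemma 1.** *For each $T\ge1$ there is a probability $\mu_T$ on $\mathcal R$, depending only on the values of $p$ before date $T$, such that*

$$\mu_T\{f: f\text{ is unrefuted at }h_t,\ f(h_t)=y\}=L^p(h_t)\,p(y\mid h_t)\qquad(t<T).$$

*Proof.* Draw $g(h_s)$ from $p(\cdot\mid h_s)$, independently over the finitely many histories with $s<T$. Give $g$ a fixed value at all other histories. The random function $g$ satisfies the displayed identity.

Now replace each realization of $g$ by a theory supplied by richness for horizon $T$. The event in the display says that the theory is unrefuted at $(h_t,y,x)$, for any $x$. The replacement therefore leaves this event unchanged. □

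Let $\phi_0$ be a prior, and let $b_t>0$ be nonincreasing with limit zero. Define

$$\phi=\phi_0+\sum_{T\ge1}(b_{T-1}-b_T)\mu_T.\tag{3}$$

This is a prior at distance $b_0$ from $\phi_0$. By Lemma 1,

$$R(h_t,y)=R^{\rm old}(h_t,y)+b_tL^p(h_t)\,p(y\mid h_t),\tag{4}$$

where $R^{\rm old}(h_t,y)\ge0$ is the contribution of $\phi_0$ and of the terms with $T\le t$. This contribution depends on $p$ only before date $t$.

### A.2. Proof of Proposition 1

(i) For $\mathcal G\subset\mathcal R$, let $R^{\mathcal G}$ count only the theories in $\mathcal G$. Then

$$E\left[\frac{R^{\mathcal G}_{t+1}}{L_{t+1}}\,\Big|\,h_t\right]=\sum_{y:\,P(y\mid h_t)>0}\frac{R^{\mathcal G}(h_t,y)}{L_t}\le\frac{R^{\mathcal G}_t}{L_t}.\tag{5}$$

Thus $R^{\mathcal G}_t/L_t$ is a nonnegative supermartingale. It converges almost surely to a finite limit whose mean is at most $\phi(\mathcal G)$.

Taking singletons shows that, on $\{L_t\to0\}$, every theory is almost surely refuted. On this event, $R_t/L_t$ therefore has the same limit as $R^{\mathcal G}_t/L_t$ for every cofinite $\mathcal G$. Since $\phi(\mathcal G)$ can be made arbitrarily small, $R_t/L_t\to0$ almost surely on $\{L_t\to0\}$.

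Outside $E_R$ we have $\liminf L_t/C_t<\infty$. As $L_t$ is nonincreasing and $C_t\to0$, this implies $L_t\to0$. Both claims now follow from $R_t/C_t=(R_t/L_t)(L_t/C_t)$.

(ii) Put $Q_t=L_t/C_t$. Choose $n_1<n_2<\cdots$ successively so that

$$P\big(E_R\cap\{Q_t<j^2\text{ for some }t\ge n_j\}\big)\le2^{-j},$$

$$P\big(E_C^{\,c}\cap\{Q_t<j^2\text{ for all }n_j\le t<n_{j+1}\}\big)\le2^{-j}.$$

For $\delta>0$, let $b_t=\delta/j$ when $n_j\le t<n_{j+1}$, and let $b_t=\delta$ before $n_1$. By the Borel–Cantelli lemma, almost surely, $b_tQ_t\to\infty$ on $E_R$ and $\limsup b_tQ_t=\infty$ outside $E_C$.

Use (3) with $p$ equal to the conditional law of outcomes under $P$, defined arbitrarily at null histories. Then (4) gives $R_t/C_t\ge b_tQ_t$. As $\phi_0$ and $\delta$ are arbitrary, these priors are dense. □

Corollary 1 follows immediately.

### A.3. Proof of Proposition 2

For $t\ge3$, write $v_t=\log\log t$. Given a sequence $\xi$ of zeros and ones, define

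$$U_t=\sum_{3\le s<t}\xi_s\log s,\qquad N_t=\sum_{3\le s<t}\xi_s,\qquad U_t^+=U_t+(N_t+1)v_t^2.$$

We first bound $R_t$ in terms of these sums, and then compare the sums with $a\log t$.

#### A.3.1. The cost of a surprise

**Lemma 2.** *Let $q$ be a noise sequence with $q_t\le1/t$ for $t\ge3$, and suppose that $P(y_t=y\mid h_t)\ge q_t/(k-1)$ for all $t,y$. The process can be coupled with independent Bernoulli variables $\xi_t$ of means $q_t$ so that, for every prior, $\sup_tR_te^{U_t}<\infty$ almost surely.*

*Proof.* Put $\varepsilon_t=kq_t/(k-1)\le1$. The conditional law of $y_t$ is a mixture of the uniform distribution, with weight $\varepsilon_t$, and some distribution $\nu(\cdot\mid h_t)$. Generate $y_t$ by first drawing $\tilde y_t$ from $\nu(\cdot\mid h_t)$, and then replacing it by a uniform draw with probability $\varepsilon_t$.

Let $\mathcal F_t$ be generated by $h_t$ and $\tilde y_0,\dots,\tilde y_t$. Given $\mathcal F_t$, each outcome other than $\tilde y_t$ has probability $q_t/(k-1)$. Hence the variables $\xi_t=\mathbf 1\{y_t\ne\tilde y_t\}$ are independent with means $q_t$.

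Let $\Lambda_t$ be the product, over $s<t$, of the probability of the realized $y_s$ given $\mathcal F_s$. Each $s\ge3$ with $\xi_s=1$ contributes a factor of at most $1/s$, so $\Lambda_t\le e^{-U_t}$. The calculation in (5), now conditional on $\mathcal F_t$, shows that $R_t/\Lambda_t$ is a nonnegative supermartingale. It is therefore almost surely bounded. □

**Lemma 3.** *If $\mathcal R$ is rich, there is a dense set $\mathcal D$ of priors with the following properties. For each $\phi\in\mathcal D$, the prediction is the unique maximizer at every history, and there are numbers $M_t=M(h_t)$ such that*

$$R_t\ge M_t,\qquad R(h_t,\hat y_t)-R(h_t,y)\ge M_t/3-C_t\quad(y\ne\hat y_t).\tag{6}$$

*Moreover, $M_t\ge e^{-U_t^+}$ at all sufficiently long histories, where $U_t^+$ is computed from $\xi_s=\mathbf 1\{y_s\ne\hat y_s\}$.*

*Proof.* Fix a prior $\phi_0$ and $\delta>0$, and put

$$r_t=\frac1{(t+3)\log(t+3)}<\frac13,\qquad b_t=\frac{\delta}{\log(t+3)}.$$

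We define a forecast $p$ by induction on the date. Suppose it is defined before date $t$. This fixes $\mu_1,\dots,\mu_t$, and hence $R^{\rm old}(h_t,\cdot)$. Let $g(h_t)$ maximize $R^{\rm old}(h_t,y)+C(h_t,y)$. Let $p(\cdot\mid h_t)$ give probability $1-r_t$ to $g(h_t)$ and $r_t/(k-1)$ to each other outcome.

Define $\phi$ by (3), and set $M_t=b_tL^p(h_t)>0$. The last term in (4) favors $g(h_t)$ over every other outcome by at least $M_t(1-2r_t)\ge M_t/3$. The remaining weights, analogies included, weakly favor $g(h_t)$. Thus $\hat y_t=g(h_t)$ is the unique maximizer, and (6) follows.

Finally, $\prod_{s<t}(1-r_s)$ is at least a positive constant times $1/\log(t+3)$. A surprise at date $s$ contributes a factor of at least $r_s/k$ to $L^p(h_t)$. Consequently,

$$-\log M_t\le U_t+O\big((N_t+1)v_t\big),$$

uniformly over histories. The right side is at most $U_t^+$ for large $t$.

Let $\mathcal D$ consist of the priors obtained as $\phi_0$ and $\delta$ vary. This set is dense, and its construction does not involve $q$. □

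#### A.3.2. A stationary process

Let $\Pi$ be a Poisson process of rate $K$ on $\mathbb R$, and put

$$Z_K(v)=\sum_{w\in\Pi,\ w\le v}e^{w-v}.$$

This process is stationary. It jumps by one at the points of $\Pi$ and decays between them. The variable $Z=Z_K(0)$ is the sum of the points of a Poisson process on $(0,1]$ with intensity $K\,du/u$, so $EZ=K$.

We use the Mecke formula (Last and Penrose, 2018, Chapter 4). For a Poisson process $\Pi$ with diffuse $\sigma$-finite intensity $\nu$ and a measurable $g\ge0$, it states that

$$E\sum_{w\in\Pi}g(w,\Pi\setminus\{w\})=\int Eg(w,\Pi)\,\nu(dw).$$

Below, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $a$.

**Lemma 4.** *There are $\eta_0>0$ and $K_0\ge3$, depending only on $a$, such that the following hold for all $T\ge1$.*

*If $0\le K\le1$ and $0<\eta\le\eta_0$, then*

*(a) $P\big(\sup_{[0,T]}Z_K>a-\eta\big)\lesssim T(K^{m+1}+\eta)$;*

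*(b) $P\big(\sup_{[0,T]}Z_K>a+\eta\big)\gtrsim\min\{1,TK^{m+1}\}$.*

*If $K\ge K_0$ and $0<\eta\le1/K$, then*

*(c) $P\big(\inf_{[0,T]}Z_K<a+\eta\big)\lesssim TF(K)$;*

*(d) $P\big(\inf_{[0,T]}Z_K<a-\eta\big)\gtrsim\min\{1,TF(K)\}$.*

*Proof.* Choose $d\in(0,1]$ and $0<\eta_0\le(a-1)/2$ such that $(m+1)e^{-d}>a+\eta_0$.

*Part (a).* The Mecke formula gives $E[Zg(Z)]=K\int_0^1Eg(Z+u)\,du$. Taking indicator functions for $g$ yields, for $0<z<z'$,

$$P(Z>z)\le\frac Kz\,P(Z>z-1),\qquad P(z<Z\le z')\le\frac Kz\,(z'-z),\tag{7}$$

and also

$$P(Z>1)\le K\int_0^1P(Z>1-u)\,du\le K\,EZ=K^2.\tag{8}$$

In particular, $Z$ has no atoms in $(0,\infty)$.

If $a$ is not an integer, apply the first inequality in (7) $m$ times, starting at $z=a-1$. If $a$ is an integer, so that $a=m\ge2$, apply it $m-2$ times and then use (8). In both cases $P(Z>a-1)\lesssim K^m$. The second inequality in (7) now gives

$$P(Z>a-1-\eta)\lesssim K^m+\eta.$$

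The event in (a) requires either $Z_K(0)>a-\eta$, or a point $w\in\Pi\cap(0,T]$ with $Z_K(w-)>a-1-\eta$. By (7) and the Mecke formula, its probability is at most $K(1+T)P(Z>a-1-\eta)$. This proves (a).

*Part (b).* The interval $[0,T]$ contains at least $T/2$ disjoint half-open intervals of length $d$. Independently, each contains at least $m+1$ points with probability $\gtrsim K^{m+1}$. When one does, $Z_K\ge(m+1)e^{-d}>a+\eta$ at its right endpoint.

*A small-value estimate.* For the remaining parts we show that, for $K$ large,

$$K\,P(Z<b)\asymp F(K)\qquad\text{whenever }|b-a|\le2/K.\tag{9}$$

Put $\pi_K=P(Z\le1)$, and view $Z$ as a sum of points in $(0,1]$. For $0<z\le1$, there is no point in $(z,1]$ with probability $z^K$, and the sum of the points in $(0,z]$ has the law of $zZ$. Hence $P(Z\le z)=\pi_Kz^K$. It follows that $Ee^{-\lambda Z}\sim\pi_K\Gamma(K+1)\lambda^{-K}$ as $\lambda\to\infty$. On the other hand,

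$$Ee^{-\lambda Z}=\exp\Big(-K\int_0^1\frac{1-e^{-\lambda u}}u\,du\Big)\sim e^{-\gamma K}\lambda^{-K}.$$

This recovers the known value $\pi_K=e^{-\gamma K}/\Gamma(K+1)$.

For $1<b\le a+1$, extend the Poisson process to $(0,b]$, still with intensity $K\,du/u$. Its sum $Z'$ has the law of $bZ$. Splitting according to whether there is a point in $(1,b]$, we get

$$\pi_K=P(Z'\le b)=b^{-K}P(Z\le b)+\rho.$$

By the Mecke formula, the remainder satisfies

$$0\le\rho\le\int_1^b\frac Ku\,P(Z'\le b-u)\,du=\pi_K\int_1^b\frac Ku\Big(1-\frac ub\Big)^Kdu\le\pi_K\,Ka\Big(\frac a{a+1}\Big)^K.$$

For large $K$, therefore, $\frac12\pi_Kb^K\le P(Z\le b)\le\pi_Kb^K$. Since $b^K\asymp a^K$ when $|b-a|\le2/K$, this proves (9).

*Part (c).* Put $b=a+\eta$. If $Z_K$ is below $b$ somewhere in $[0,T]$, then either $Z_K(T)<b$, or $Z_K(w-)<b$ at some $w\in\Pi\cap(0,T]$. The probability is at most $(1+KT)P(Z<b)$, and (9) applies.

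*Part (d).* Put $b=a-\eta$, and let $S$ count the points $w\in\Pi\cap(0,T]$ with $Z_K(w-)<b$. By the Mecke formula and (9), $ES\asymp TF(K)$. Define

$$Z^\circ(s)=\sum_{w\in\Pi\cap(0,s]}e^{w-s}.$$

The first point counted by $S$ is a stopping time. After it, $Z_K$ dominates an independent copy of $Z^\circ$. The strong Markov property of $\Pi$ therefore gives

$$ES\le P(S\ge1)\Big(1+K\int_0^TP(Z^\circ(s)<b)\,ds\Big).\tag{10}$$

We bound the last term over three ranges of $s$. Note that $Z^\circ(s)<b$ requires fewer than $ea$ points in $(s-\min\{s,1\},s]$.

- The range $s\le1$ contributes at most $K\int_0^\infty P(\mathrm{Poisson}(Ks)<ea)\,ds\le ea+1$.
- The range $1\le s\le3\log K$ contributes at most $3K\log K\cdot P(\mathrm{Poisson}(K)<ea)\lesssim1$.
- For $s\ge3\log K$, write $Z_K(s)=Z^\circ(s)+e^{-s}Z_K(0)$. The summands are independent. By Markov's inequality, the second exceeds $1/K$ with probability at most $1/K$. Thus $P(Z^\circ(s)<b)\le2P(Z<b+1/K)$, and by (9) this range contributes $\lesssim TF(K)$.

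Substituting into (10) gives $P(S\ge1)\gtrsim TF(K)/(1+TF(K))$, which proves (d). □

From now on, take $K_0$ large enough that $F$ decreases on $[K_0,\infty)$.

#### A.3.3. The series tests

In this subsection the $\xi_t$ are independent Bernoulli variables of means $q_t$. For large $V$, let

$$J_V=\{t:V/4<v_t\le V\}.$$

**Lemma 5.** *Let $0\le K\le V$. In each case below, $Z_K$ can be constructed from $(\xi_s)_{s\in J_V}$ and independent randomness so that, outside an event of probability $O(Ve^{-V/12})$, the stated inequality holds for all $t$ with $V/2<v_t\le V$.*

*(i) If $\kappa_s\le K$ on $J_V$, and $\kappa_s\le V$ for $3\le s\le\max J_V$, then*

$$U_t^+/\log t\le Z_K(v_t)+e^{-V/6}.$$

*(ii) If $\kappa_s\ge K$ on $J_V$, then*

$$U_t/\log t\ge Z_K(v_t)-e^{-V/6}.$$

*Proof.* Let $t_0=\min J_V$ and $t_1=\max J_V$. For $s\in J_V$, construct independent Bernoulli variables $\zeta_s$ of means $K/(s\log s)$, with $\zeta_s\ge\xi_s$ in case (i) and $\zeta_s\le\xi_s$ in case (ii).

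The cell $(v_s,v_{s+1}]$ has length $(1+O(1/s))/(s\log s)$. The total variation distance between $\zeta_s$ and a Poisson variable of mean $K(v_{s+1}-v_s)$ is therefore $O(V^2/s^2)$. We can thus construct $\Pi$ with exactly $\zeta_s$ points in each of these cells, outside an event of probability $O(V^2/t_0)$. This is within the stated bound, because $t_0>\exp(e^{V/4})$.

A point $w$ in cell $s$ satisfies $\log s\le e^w\le\log s+1/s$. When the coupling succeeds, we consequently have, in cases (i) and (ii) respectively,

$$U_t^+-Z_K(v_t)\log t\le U_{t_0}+(N_{t_1}+1)V^2,$$

$$Z_K(v_t)\log t-U_t\le Z_K(v_{t_0})\log t_0+\sum_{s\in J_V}\zeta_s/s.$$

Neither right side depends on $t$. We have $\log t_0=O(e^{V/4})$ and $EZ_K(v_{t_0})=K\le V$. In case (i) we also have $EU_{t_0}\le V\log t_0$ and $EN_{t_1}=O(V^2)$. The relevant right side thus has mean $O(Ve^{V/4})$.

By Markov's inequality, it exceeds $e^{V/3}$ with probability $O(Ve^{-V/12})$. Dividing by $\log t>e^{V/2}$ completes the proof. □

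**Lemma 6.** *If $q$ is regular, then almost surely:*

*(a) if $\Sigma_1<\infty$, then $U_t^+-a\log t\to-\infty$;*

*(b) if $\Sigma_1=\infty$, then $\limsup(U_t-a\log t)=\infty$;*

*(c) if $\Sigma_2<\infty$, then $U_t-a\log t\to\infty$;*

*(d) if $\Sigma_2=\infty$, then $\liminf(U_t^+-a\log t)=-\infty$.*

*Proof.* We have $\sum_{t\in J_V}1/(t\log t)\sim3V/4$. By Cauchy condensation, for any eventually monotone sequence $\Phi_t\ge0$ the three series

$$\sum_t\frac{\Phi_t}{t\log t},\qquad\sum_{V=2^n}V\max_{J_V}\Phi_t,\qquad\sum_{V=4^n}V\min_{J_V}\Phi_t\tag{11}$$

converge or diverge together. We apply this to $\Phi_t=\min\{\kappa_t,1\}^{m+1}$ and to $\Phi_t=F(\max\{\kappa_t,K_0\})$. Since $\kappa_t$ has a limit in $[0,\infty]$, the resulting series converge exactly when $\Sigma_1$ and $\Sigma_2$ do, respectively.

Throughout, $V$ is large and $\eta=e^{-V/8}$. Then $\eta\le\min\{\eta_0,1/V\}$ and $e^{-V/6}=o(\eta)$. Also,

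$$\eta\log t\ge(\log t)^{3/4}\qquad\text{when }v_t>V/2.\tag{12}$$

*(a)* Take $V=2^n$ and $K=\max_{J_V}\kappa_t$. Since $\kappa_t\to0$, Lemmas 5(i) and 4(a) apply. They give $U_t^+\le(a-\eta/2)\log t$ throughout $V/2<v_t\le V$, except with probability $O(VK^{m+1}+Ve^{-V/12})$. These probabilities are summable by (11). The Borel–Cantelli lemma and (12) give (a).

*(c)* Take $V=2^n$ and $K=\min\{V,\min_{J_V}\kappa_t\}$, which tends to infinity. Lemmas 5(ii) and 4(c) give $U_t\ge(a+\eta/2)\log t$ throughout $V/2<v_t\le V$, except with probability $O(VF(K)+Ve^{-V/12})$. These probabilities are summable, because $F(K)\le F(V)+\max_{J_V}F(\kappa_t)$. Conclude as in (a).

For the two remaining parts take $V=4^n$. The sets $J_V$ are then disjoint, so the processes supplied by Lemma 5 can be taken independent. Almost surely, the inequalities of that lemma fail for only finitely many of the $V$ used. We apply Lemma 4 on the interval $[V/2+1,V-1]$.

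*(b)* Take $K=\min\{1,\min_{J_V}\kappa_t\}$. By (11), $\sum_VVK^{m+1}=\infty$. Lemma 4(b) and the second Borel–Cantelli lemma show that, for infinitely many $V$, some $v$ in the interval has $Z_K(v)>a+\eta$. Choose $t$ with $v_{t-1}<v\le v_t$. Then

$$Z_K(v_t)\ge e^{v-v_t}Z_K(v)\ge a+\eta-O(1/t).$$

Since $1/t=o(\eta)$, Lemma 5(ii) gives $U_t\ge(a+\eta/2)\log t$. Now use (12).

*(d)* Take $K=\max\{K_0,\max_{J_V}\kappa_t\}$. By (11), $\sum_VVF(K)=\infty$. Discard those $V$ for which $K>V$. The sum still diverges, because $\sum_VVF(V)<\infty$.

The sequence $\kappa_t$ is either bounded or eventually nondecreasing. Hence every large remaining $V$ satisfies the hypotheses of Lemma 5(i). By Lemma 4(d) and the second Borel–Cantelli lemma, for infinitely many of them some $v$ in the interval has $Z_K(v)<a-\eta$. Choose $t$ with $v_t\le v<v_{t+1}$. Then

$$Z_K(v_t)\le e^{v-v_t}Z_K(v)\le a-\eta+O(1/t).$$

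Lemma 5(i) gives $U_t^+\le(a-\eta/2)\log t$, and (12) finishes the proof. □

#### A.3.4. Completion of the proof

(i) Replace $q_t$ by $\min\{q_t,1/t\}$ for $t\ge3$, so that $\kappa_t$ becomes $\min\{\kappa_t,\log t\}$. This preserves regularity and the hypothesis on $P$. It preserves divergence of $\Sigma_1$. It also preserves convergence of $\Sigma_2$, since $\sum F(\log t)/(t\log t)<\infty$.

By Lemma 2 and (1), almost surely $R_t/C_t=O(t^ae^{-U_t})$. Parts (b) and (c) of Lemma 6 give the two claims.

(ii) Take $\mathcal D$ from Lemma 3, and let $\sigma_t=P(y_t\ne\hat y_t\mid h_t)\le q_t$. Set $\xi_t=1$ if $y_t\ne\hat y_t$. Otherwise set $\xi_t=1$ with probability $(q_t-\sigma_t)/(1-\sigma_t)$, using fresh randomness, and $\xi_t=0$ with the remaining probability. The $\xi_t$ are independent with means $q_t$, and they dominate the indicators of surprises.

Since $U_t^+$ is increasing in $\xi$, Lemma 3 and (2) give, for large $t$,

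$$R_t/C_t\ge M_t/C_t\ge t^ae^{-U_t^+}/c'.$$

Parts (a) and (d) of Lemma 6 give the claims about $R_t/C_t$. When $\Sigma_1<\infty$, we eventually have $M_t>3C_t$. By (6), $\hat y_t$ is then the unique maximizer of $R(h_t,\cdot)$. □

### A.4. Proof of Corollary 2

Everything except genericity follows directly from Proposition 2. Suppose both series diverge, and let $P_\phi$ be the hybrid process for the prior $\phi$. Put

$$O_n=\{\phi: P_\phi(R_t>nC_t\text{ for some }t\ge n)>1-1/n\}.$$

Every $\phi\in\mathcal D$ belongs to $O_n$, and the defining inequality remains true when $t$ is restricted to some finite horizon. Up to that horizon there are finitely many histories, and at each of them the prediction is the unique maximizer.

The weights $R(h_t,y)$ are continuous in $\phi$. Nearby priors therefore generate the same process up to that horizon, and they preserve the strict inequalities $R_t>nC_t$. Hence the interior of $O_n$ contains $\mathcal D$ and is dense.

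The events defining $O_n$ decrease with $n$. So, for $\phi\in\bigcap_nO_n$, we have $\limsup R_t/C_t=\infty$ almost surely. Proposition 2(i) gives $\liminf R_t/C_t=0$ almost surely for every prior. □

### A.5. Proof of Proposition 3

Let the $\xi_t$ be independent with means $q_t$. Apply Lemma 5(i) with $K=\kappa+\delta$ and Lemma 5(ii) with $K=\kappa-\delta$, and let $\delta\downarrow0$. The law of $Z_K(0)$ is weakly continuous in $K$, as its Laplace transform shows. Since $U_t\le U_t^+$, both $U_t/\log t$ and $U_t^+/\log t$ converge in law to $Z_\kappa(0)$. By (7), this variable has no atom at $a$.

Replacing $q_t$ by $\min\{q_t,1/t\}$ changes only finitely many terms and leaves this limit unchanged. By Lemma 2 and (1), the inequality $R_t>C_t$ implies $U_t\le a\log t+B$, where $B$ is an almost surely finite random variable that does not depend on $t$. Hence $\limsup P(R_t>C_t)\le G_\kappa(a)$ for every prior.

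For $\phi\in\mathcal D$, take the $\xi_t$ to be the indicators of surprises, which are independent with means $q_t$. By Lemma 3 and (2), for large $t$ the inequality $U_t^+<a\log t-\log c'$ implies $R_t>C_t$. Hence $\liminf P(R_t>C_t)\ge G_\kappa(a)$. □
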